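# Farkas-type results for DC inequality systems with an optimal number of linearizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Farkas-type theorem of Boţ, Hodrea and Wanka replaces an implication between DC inequalities by a family of conjugate inequalities, one for each linearization of the subtracted convex functions. We determine how many of these are needed when a margin $\varepsilon\in(0,1]$ is allowed. For $m$ constraints on a convex subset of the unit ball of $\mathbb R^n$ and 1-Lipschitz subtracted functions,

$$\left[C\left(\frac1\varepsilon+\frac1{\varepsilon^2}\min\Big\{1,\frac{\ln(1+m\varepsilon)}n\Big\}\right)\right]^{n/2}$$

linearizations suffice, and no constraint qualification is required. Among families of linearizations that serve for all convex parts, this worst-case bound is optimal for all $n$, $m$ and $\varepsilon$, up to the value of the absolute constant $C$. Under the standing assumptions of the original theorem we also obtain an exact equivalence by exhaustion. It holds if the original constraint qualification is fulfilled or the convex data are closed.

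**Key Words.** Farkas-type results, DC functions, conjugate duality, polyhedral approximation

## 1 Introduction

Let $X\subseteq\mathbb R^n$ be convex and let $g_i,h_i$, $i=0,\dots,m$, be proper convex functions. Global optimality in DC programming comes down to implications of the form

$$\text{(i)}\qquad x\in X,\quad g_i(x)-h_i(x)\le0,\ i=1,\dots,m\quad\Longrightarrow\quad g_0(x)-h_0(x)\ge0.$$

Building on a decomposition due to Martínez-Legaz and Volle [15], Boţ, Hodrea and Wanka [2, Theorem 4.1] characterized (i) by conjugate duality. Each $h_i$ is replaced by an affine minorant, and multipliers must be found for every such choice. All the resulting convex systems are required to satisfy a Slater-type condition.

Later papers introduced closedness conditions for convex constraints [8], admitted infinitely many constraints ([12], [23]), or worked with a common subtracted function in locally convex spaces [6]. In these results the dual condition is still, in general, an infinite family of statements. The present paper asks how many linearizations are really needed.

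A finite family cannot suffice in general unless some margin $\varepsilon$ is allowed. Suppose that $X$ lies in the unit ball and that the $h_i$ are 1-Lipschitz. For one function, the method of Dudley [9] and Bronshtein and Ivanov [4] gives $(C/\varepsilon)^{n/2}$ linearizations. Polyhedral approximation of a DC objective over a convex set has been studied recently in [18] and [19]. For systems there are two bounds that we regard as folklore. Dudley's method applied to $h_0+\dots+h_m$ gives $(C(m+1)/\varepsilon)^{n/2}$, and an $\varepsilon$-grid gives $(C/\varepsilon)^n$. We know of no better bound in the literature.

We show that the right quantity is

$$\Psi(n,m,\varepsilon)=\frac1\varepsilon+\frac1{\varepsilon^2}\min\Big\{1,\frac{\ln(1+m\varepsilon)}n\Big\}.$$

A family of at most $(C\Psi)^{n/2}$ linearizations serves for all $X$ and $g_i$, without any constraint qualification. For suitable $h_i$, every such family has at least $(c\Psi)^{n/2}$ members. Both constants are absolute. When $n\le m\le1/\varepsilon$, this improves the better of the two folklore bounds by a factor $(cn)^{n/2}$. In particular, up to the constant $C$, a system with $n$ DC constraints needs no more linearizations in the worst case than a single DC function.

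Several known ideas enter the proofs. The local norms of Section 3 are a variant of Macbeath regions, whose overlap property goes back to [10]. Coverings by such regions have been combined with volume product estimates in [1] and [17]. We also use Minty's parametrization [16] and Maurey's sampling argument [20] (see [5] for related volume estimates). The random functions in the lower bound come from de Haan's representation of max-stable processes [7].

Section 2 fixes the notation and states the results we quote. In Section 3 we construct the finite family and the corresponding dual problem. Section 4 gives the Farkas-type theorems and proves that the size of the family is optimal. Section 5 treats special cases.

## 2 Notations and preliminaries

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball of $\mathbb R^n$, and $\omega_n=\operatorname{vol}(B)$. For a set $S$, the symbols $\operatorname{co}(S)$, $\operatorname{ri}(S)$, $S^\circ$, $\delta_S$, $\sigma_S$ and $\#S$ denote its convex hull, relative interior, polar, indicator function, support function and cardinality. The letters $C,c,c_1,\dots$ stand for positive absolute constants, and $C$ and $c$ may change from line to line.

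We put $f_S^*(p)=\sup_{x\in S}\{p^Tx-f(x)\}$ and $f^*=f^*_{\mathbb R^n}$. As in [2], we use the conventions $(+\infty)-(+\infty)=+\infty$ and $0f=\delta_{\operatorname{dom}(f)}$.

For a convex function $f:\mathbb R^n\to\mathbb R$ let

$$e_f(x,y)=f(x)+f^*(y)-y^Tx\ge0,\qquad \partial_\varepsilon f(x)=\{y:e_f(x,y)\le\varepsilon\}.$$

Thus $e_f(x,y)$ is the error at $x$ of the best affine minorant with slope $y$, and $\partial f=\partial_0f$. If $f$ is $L$-Lipschitz, then $\partial_\varepsilon f(x)$ is a nonempty compact convex subset of $LB$.

Throughout, $X\subseteq\mathbb R^n$ is nonempty and convex, $g_i,h_i:\mathbb R^n\to\overline{\mathbb R}$ are proper and convex, and $f_i=g_i-h_i$ for $i=0,\dots,m$. We set

$$F=\{x\in X:f_i(x)\le0,\ i=1,\dots,m\},\qquad K=X\cap\bigcap_{i=0}^m\operatorname{dom}(g_i),$$

$$\mathcal Y=\prod_{i=0}^m\operatorname{dom}(h_i^*),\qquad Q=\{q\in\mathbb R_+^{m+1}:q_0=1\}.$$

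For $y=(y_0,\dots,y_m)\in\mathcal Y$ we write $\widetilde g_i(x)=g_i(x)-y_i^Tx+h_i^*(y_i)$. For $q\in Q$ we put $\|q\|_1=\sum_{i=0}^mq_i$ and

$$\Phi_X(y,q)=\sum_{i=0}^mq_ih_i^*(y_i)-\Big(\sum_{i=0}^mq_ig_i\Big)_X^*\Big(\sum_{i=0}^mq_iy_i\Big)=\inf_{x\in K}\sum_{i=0}^mq_i\widetilde g_i(x).\tag{1}$$

The theorem we improve uses the following two hypotheses.

**(H)** At every point of $F$, the function $h_0$ is lower semicontinuous and $h_1,\dots,h_m$ are subdifferentiable.

**(CQ)** For every $y\in\mathcal Y$ there is $x'\in\operatorname{ri}(X)\cap\bigcap_{i=0}^m\operatorname{ri}(\operatorname{dom}(g_i))$ with $\widetilde g_i(x')\le0$ for $i=1,\dots,m$, the inequality being strict whenever $g_i$ is not affine.

**Theorem 2.1** (cf. [2, Theorem 4.1]) *If $F\ne\emptyset$ and (H) and (CQ) hold, then (i) is equivalent to*

*(ii) for every $y\in\mathcal Y$ there is $q\in Q$ with $\Phi_X(y,q)\ge0$.*

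In [2] the conjugate in (1) is split with the help of a further variable $p$, according to

$$\Big(\sum_{i=0}^mq_ig_i\Big)_X^*(w)=\min_{p\in\mathbb R^n}\Big\{g_0^*(p)+\Big(\sum_{i=1}^mq_ig_i\Big)_X^*(w-p)\Big\}.$$

This formula holds when the relative interiors in (CQ) have a common point [21, Theorem 16.4]. In that case our inequalities can be written in the same Fenchel-Lagrange form.

We need two more known results.

**Theorem 2.2** (cf. [11]) *If $\varphi_0,\dots,\varphi_m$ are real-valued convex functions on a convex set and $\max_i\varphi_i\ge0$ on this set, then some convex combination of them is nonnegative on it.*

**Theorem 2.3** (cf. [22], [3]) *Let $S\subseteq\mathbb R^n$ be compact and convex with nonempty interior.*

*(a) $\operatorname{vol}(S-S)\le4^n\operatorname{vol}(S)$.*

*(b) If $S=-S$, then $\operatorname{vol}(S)\operatorname{vol}(S^\circ)\ge c^n\omega_n^2$.*

## 3 A finite dual for the DC programming problem

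In this section all $h_i$ are real-valued.

**Definition 3.1** A finite set $Y\subseteq\mathcal Y$ is an *$\varepsilon$-net on $S\subseteq\mathbb R^n$* if for every $x\in S$ there is $y\in Y$ such that $e_{h_i}(x,y_i)\le\varepsilon$ for all $i=0,\dots,m$.

For the next three lemmas we fix $\varepsilon\in(0,1]$ and assume that all $h_i$ are 1-Lipschitz. For a real-valued convex function $f$ let

$$E_f(x)=\partial_\varepsilon f(x)-\partial_\varepsilon f(x).$$

This set is convex and symmetric. Adding an exact subgradient of $f'$ to an $\varepsilon$-subgradient of $f$ gives an $\varepsilon$-subgradient of $f+f'$. A convex combination of $\varepsilon$-subgradients is an $\varepsilon$-subgradient of the same combination of the functions. Hence, for convex weights $\mu_j$,

$$E_f(x)\subseteq E_{f+f'}(x),\qquad \sum_j\mu_jE_{G_j}(x)\subseteq E_{\sum_j\mu_jG_j}(x).\tag{2}$$

To each point $x$ we attach a set and a norm,

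$$W(x)=\operatorname{co}\Big(\bigcup_{i=0}^mE_{h_i}(x)\Big)\subseteq2B,\qquad \|d\|_x=|d|+\frac1\varepsilon\sigma_{W(x)}(d).$$

The unit ball $U(x)$ of this norm satisfies

$$\frac\varepsilon3B\subseteq U(x)\subseteq B,\qquad U(x)^\circ=\frac1\varepsilon\big(W(x)+\varepsilon B\big).$$

The maps $\partial_\varepsilon f$, $E_f$ and $W$ have closed graphs, so the integrands below are measurable.

**Lemma 3.1** *Let $x,x'\in\mathbb R^n$ and $\theta=\|x'-x\|_x$.*

*(a) If $\theta\le1$ and $\bar y\in\partial h_i(x)$, then $e_{h_i}(x',\bar y)\le\theta\varepsilon$.*

*(b) If $\theta\le\frac12$, then $\frac12\|\cdot\|_x\le\|\cdot\|_{x'}\le2\|\cdot\|_x$.*

**Proof.** Fix $i$ and $\bar y\in\partial h_i(x)$, and write $h=h_i$, $e=e_h$, $d=x'-x$. Let $y\in\operatorname{dom}(h^*)$ and $s=\max\{\varepsilon,e(x,y)\}$. Since $e(x,\cdot)$ is convex and vanishes at $\bar y$, the point $\bar y+\frac\varepsilon s(y-\bar y)$ lies in $\partial_\varepsilon h(x)$. Thus $\pm\frac\varepsilon s(y-\bar y)\in W(x)$, and

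$$|(y-\bar y)^Td|\le\theta\max\{\varepsilon,e(x,y)\}.\tag{3}$$

The definition of $e$ also gives

$$e(x',y)=e(x,y)+e(x',\bar y)-(y-\bar y)^Td.\tag{4}$$

(a) Choose $y\in\partial h(x')$. By (3) and (4),

$$e(x',\bar y)\le\theta\max\{\varepsilon,e(x,y)\}-e(x,y)\le\theta\varepsilon.$$

(b) If $e(x,y)\le\varepsilon$, then (3), (4) and (a) give $e(x',y)\le2\varepsilon$. If $e(x',y)\le\varepsilon$, then $e(x,y)-\frac12\max\{\varepsilon,e(x,y)\}\le\varepsilon$, so $e(x,y)\le2\varepsilon$.

At any point $z$, convexity gives $\partial_{2\varepsilon}h(z)\subseteq2\partial_\varepsilon h(z)-v$ for each $v\in\partial h(z)$. Therefore $E_h(x)\subseteq2E_h(x')$ and $E_h(x')\subseteq2E_h(x)$. As $i$ was arbitrary, the same inclusions hold for $W$, and (b) follows. □

This allows us to bound the size of a net by an integral.

**Lemma 3.2** *There is an $\varepsilon$-net $Y$ on $B$ such that*

$$\#Y\le\Big(\frac C\varepsilon\Big)^nJ,\qquad\text{where}\quad J=\frac1{\omega_n^2}\int_{2B}\operatorname{vol}\big(W(x)+\varepsilon B\big)\,dx.$$

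**Proof.** Take a maximal family $x_1,\dots,x_N\in B$ for which the sets $V_j=x_j+\frac18U(x_j)$ are pairwise disjoint. It is finite, because these sets lie in $2B$ and contain balls of radius $\varepsilon/24$. Choose $y^j\in\prod_i\partial h_i(x_j)$ and let $Y=\{y^1,\dots,y^N\}$.

Let $x\in B$. By maximality, $x+\frac18U(x)$ meets some $V_j$, say at $w$. Lemma 3.1(b) gives $\|\cdot\|_{x_j}\le2\|\cdot\|_w\le4\|\cdot\|_x$, so $\|x-x_j\|_{x_j}\le\frac48+\frac18<1$. By Lemma 3.1(a), $Y$ is an $\varepsilon$-net on $B$.

For $x\in V_j$ we have $U(x)\subseteq2U(x_j)$. Hence $\int_{V_j}dx/\operatorname{vol}(U(x))\ge16^{-n}$, and

$$N\le16^n\int_{2B}\frac{dx}{\operatorname{vol}(U(x))}.$$

It remains to apply Theorem 2.3(b) to $U(x)$. □

The next lemma estimates an integral of this kind for a single function.

**Lemma 3.3** *Let $H:\mathbb R^n\to\mathbb R$ be convex and $b$-Lipschitz with $b\ge1$, and let $\tau>0$. Then*

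$$\frac1{\omega_n^2}\int_{2B}\operatorname{vol}\big(E_H(x)+\tau B\big)\,dx\le\big(36(\tau+\sqrt{\varepsilon b})\big)^n.$$

**Proof.** Let $T=\{(x,y):x\in2B,\ y\in\partial_\varepsilon H(x)+\frac\tau2B\}$. By Theorem 2.3(a), the integral is at most $4^n\operatorname{vol}(T)$. Adding two $\varepsilon$-subgradient inequalities shows that

$$(y-y')^T(x-x')\ge-2\varepsilon-\tau|x-x'|\qquad\text{for }(x,y),(x',y')\in T.$$

Put $z=x+y/(b+\tau)$. The map $(x,y)\mapsto(z,y)$ preserves volume, and $z\in3B$ on $T$. If two points of $T$ have the same $z$, then $x-x'=-(y-y')/(b+\tau)$, and the inequality above becomes

$$|y-y'|^2\le2\varepsilon(b+\tau)+\tau|y-y'|.$$

Since $\varepsilon\le b$, this yields

$$|y-y'|\le\tau+\sqrt{2\varepsilon(b+\tau)}\le3(\tau+\sqrt{\varepsilon b}).$$

By Fubini's theorem, $\operatorname{vol}(T)\le3^n\omega_n\cdot\big(3(\tau+\sqrt{\varepsilon b})\big)^n\omega_n$. □

We now cover $W(x)$ by only $C^n$ sets to which Lemma 3.3 applies.

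**Theorem 3.4** *Let $h_0,\dots,h_m$ be convex and $L$-Lipschitz on $\mathbb R^n$, let $R>0$ and $0<\varepsilon\le LR$. Then there is an $\varepsilon$-net $Y$ on $RB$ with*

$$\#Y\le\Big(C\,\Psi\Big(n,m,\frac\varepsilon{LR}\Big)\Big)^{n/2}.\tag{5}$$

**Proof.** Replacing $h_i$ by $h_i(R\,\cdot)/(LR)$ and $\varepsilon$ by $\varepsilon/(LR)$, we may assume $L=R=1$. Put

$$\lambda=\min\{n,\ln(1+m\varepsilon)\},\tag{6}$$

so that $\varepsilon^2\Psi=\varepsilon+\lambda/n$. By Lemma 3.2 it suffices to prove

$$J^{1/n}\le C\big(\sqrt\varepsilon+\sqrt{\lambda/n}\big).\tag{7}$$

If $\lambda=n$, this follows from $W(x)+\varepsilon B\subseteq3B$. So let $\lambda=\ln(1+m\varepsilon)<n$.

Given positive integers $b$ and $s$, split $\{0,\dots,m\}$ into $k=\lfloor m/b\rfloor+1$ blocks of at most $b$ indices. Let $G_j$ be the sum of the functions $h_i$ in block $j$. For every vector $\nu$ of $k$ nonnegative integers with sum $s$, put

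$$H_\nu=\frac1s\sum_{j=1}^k\nu_jG_j.$$

There are $\binom{k-1+s}s$ such vectors. Each $H_\nu$ is $b$-Lipschitz, and by (2),

$$E_{h_i}(x)\subseteq E_{G_j}(x)\ \text{ for $i$ in block $j$},\qquad \sum_j\frac{\nu_j}sE_{G_j}(x)\subseteq E_{H_\nu}(x).\tag{8}$$

*First case: $m\varepsilon\le2$.* Take $b=\lfloor m/n\rfloor+1$ and $s=2n$. Then $k\le n$. Each $w\in W(x)$ lies in $\sum_j\mu_jE_{G_j}(x)$ for some convex weights $\mu_j$. Since $\sum_j\lceil n\mu_j\rceil\le2n$, there is $\nu$ with $\nu_j\ge n\mu_j$ for all $j$. The sets $E_{G_j}(x)$ are convex and contain $0$, so (8) gives $w\in2E_{H_\nu}(x)$. Thus

$$W(x)+\varepsilon B\subseteq\bigcup_\nu2\big(E_{H_\nu}(x)+\varepsilon B\big).$$

The union has at most $2^{3n}$ members, and Lemma 3.3 yields $J^{1/n}\le C(\varepsilon+\sqrt{\varepsilon b})$. In this case $m\varepsilon\le2\ln(1+m\varepsilon)$, so $\varepsilon b\le\varepsilon+2\lambda/n$. This proves (7).

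*Second case: $m\varepsilon>2$.* Now $1<\lambda<n$. Take $s=\lceil n/\lambda\rceil\le2n/\lambda$ and $b=\lceil1/(\varepsilon s)\rceil$. Then $k-1\le m\varepsilon s$, and

$$\binom{k-1+s}s\le\big(e(1+m\varepsilon)\big)^s=e^{s(1+\lambda)}\le e^{4n}.$$

Each $w\in W(x)$ is the expectation of a random vector with values in $\bigcup_iE_{h_i}(x)\subseteq2B$. The average of $s$ independent copies has mean squared distance at most $4/s$ from $w$. So some realization of this average is within $2/\sqrt s$ of $w$, and by (8) it belongs to some $E_{H_\nu}(x)$. Thus

$$W(x)+\varepsilon B\subseteq\bigcup_\nu\Big(E_{H_\nu}(x)+\Big(\varepsilon+\frac2{\sqrt s}\Big)B\Big).$$

Since $\varepsilon b\le\varepsilon+1/s$ and $1/s\le\lambda/n$, Lemma 3.3 again gives (7). □

For $t\ge0$ consider the primal problem

$$(P_t)\qquad\inf\{f_0(x):x\in X,\ f_i(x)\le t,\ i=1,\dots,m\}.$$

To an $\varepsilon$-net $Y$ we attach the dual problem

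$$(D_Y)\qquad\min_{y\in Y}\ \sup_{q\in Q}\big\{\Phi_X(y,q)-\varepsilon\|q\|_1\big\},$$

which consists of finitely many concave maximization problems. Optimal values are denoted by $v(\cdot)$.

**Theorem 3.5** *Let $X\subseteq RB$, $\varepsilon>0$, $\alpha\in\mathbb R$, and let $Y$ be an $\varepsilon$-net on $RB$. Consider the statement*

$$\forall y\in Y\ \ \exists q\in Q:\quad\Phi_X(y,q)\ge\alpha+\varepsilon\|q\|_1.\tag{9}$$

*Then $v(P_{2\varepsilon})\ge\alpha+\varepsilon$ implies (9), and (9) implies $v(P_0)\ge\alpha$. Consequently*

$$v(P_{2\varepsilon})-\varepsilon\le v(D_Y)\le v(P_0).$$

**Proof.** If $K=\emptyset$, all the values are $+\infty$. So let $K\ne\emptyset$. On $K$ we have $\widetilde g_i=f_i+e_{h_i}(\cdot,y_i)$.

Suppose $v(P_{2\varepsilon})\ge\alpha+\varepsilon$. The function $g_0$ has an affine minorant, $h_0$ is continuous and $K$ is bounded. Hence there is $\rho>0$ with $f_0\ge\alpha+\varepsilon-\rho\varepsilon$ on $K$. Distinguishing whether or not all of $f_1,\dots,f_m$ are at most $2\varepsilon$, we find

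$$f_0+\rho\max\{0,f_1-\varepsilon,\dots,f_m-\varepsilon\}\ge\alpha+\varepsilon\quad\text{on }K.$$

Fix $y\in Y$. As $\widetilde g_i\ge f_i$, Theorem 2.2 applies on $K$ to

$$\varphi_0=\widetilde g_0-\alpha-\varepsilon,\qquad\varphi_i=\varphi_0+\rho(\widetilde g_i-\varepsilon),\quad i=1,\dots,m.$$

Let $\mu_i$ be the resulting weights, and put $q_0=1$ and $q_i=\rho\mu_i$ for $i\ge1$. Then $\sum_iq_i\widetilde g_i\ge\alpha+\varepsilon\|q\|_1$ on $K$, which by (1) proves (9).

Now suppose (9) and let $x\in F$. If $x\notin K$, then $f_0(x)=+\infty$. Otherwise choose $y\in Y$ with $e_{h_i}(x,y_i)\le\varepsilon$ for all $i$, and take $q$ from (9). Then

$$f_0(x)\ge\sum_{i=0}^mq_if_i(x)\ge\sum_{i=0}^mq_i\widetilde g_i(x)-\varepsilon\|q\|_1\ge\alpha.\qquad\square$$

## 4 Farkas-type results with finitely many linearizations

The two preceding theorems give our main result.

**Theorem 4.1** *Let $h_0,\dots,h_m$ be convex and $L$-Lipschitz on $\mathbb R^n$, let $R>0$ and $0<\varepsilon\le LR$. There is a set $Y\subseteq\mathcal Y$ with*

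$$\#Y\le\Big(C\,\Psi\Big(n,m,\frac\varepsilon{LR}\Big)\Big)^{n/2}$$

*such that, for every nonempty convex $X\subseteq RB$ and all proper convex $g_0,\dots,g_m$, each of the following assertions implies the next:*

*(i$_\varepsilon$) $x\in X$, $g_i(x)-h_i(x)\le2\varepsilon$, $i=1,\dots,m$ $\Rightarrow$ $g_0(x)-h_0(x)\ge\varepsilon$;*

*(ii$_\varepsilon$) for every $y\in Y$ there is $q\in Q$ such that*

$$\sum_{i=0}^mq_ih_i^*(y_i)-\Big(\sum_{i=0}^mq_ig_i\Big)_X^*\Big(\sum_{i=0}^mq_iy_i\Big)\ge\varepsilon\|q\|_1;$$

*(i) $x\in X$, $g_i(x)-h_i(x)\le0$, $i=1,\dots,m$ $\Rightarrow$ $g_0(x)-h_0(x)\ge0$.*

**Proof.** Take $Y$ from Theorem 3.4 and apply Theorem 3.5 with $\alpha=0$. □

In the language of alternatives this reads as follows.

**Corollary 4.2** *In the setting of Theorem 4.1, either the system*

$$(I_\varepsilon)\qquad x\in X,\quad f_i(x)\le2\varepsilon,\ i=1,\dots,m,\quad f_0(x)<\varepsilon$$

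*is solvable, or each of the finitely many convex systems*

$$(II_y)\qquad q\in Q,\quad\Phi_X(y,q)\ge\varepsilon\|q\|_1\qquad(y\in Y)$$

*is solvable, or both. If all the systems $(II_y)$ are solvable, then $(I_0)$ is not.*

We turn to optimality. The index set $\mathcal Y$ in Theorem 2.1 depends only on the $h_i$, and so does $Y$ once $R$ and $\varepsilon$ are given. For real-valued $h_i$ and $\varepsilon\ge0$, call a finite set $Y\subseteq\mathcal Y$ an *$\varepsilon$-test set* if (ii$_\varepsilon$) implies (i) for every nonempty convex $X\subseteq B$ and all proper convex $g_i$.

**Lemma 4.3** *A finite set $Y\subseteq\mathcal Y$ is an $\varepsilon$-test set if and only if it is an $\varepsilon$-net on $B$.*

**Proof.** "$\Leftarrow$" This is the last part of the proof of Theorem 3.5, which is valid also for $\varepsilon=0$.

"$\Rightarrow$" Suppose there is $\bar x\in B$ such that each $y\in Y$ has an index $i$ with $e_{h_i}(\bar x,y_i)>\varepsilon$. Take $X=\{\bar x\}$, $g_i\equiv h_i(\bar x)$ for $i\ge1$, and $g_0\equiv h_0(\bar x)-\gamma$ with $\gamma>0$. Then (i) fails, while

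$$\Phi_X(y,q)-\varepsilon\|q\|_1=-\gamma+\sum_{i=0}^mq_i\big(e_{h_i}(\bar x,y_i)-\varepsilon\big).$$

Since $Y$ is finite, we can choose $\gamma$ so small that $q=(1,0,\dots,0)$ makes this nonnegative for all $y\in Y$ with $e_{h_0}(\bar x,y_0)>\varepsilon$. For each remaining $y$, one sufficiently large $q_i$ does so. Thus (ii$_\varepsilon$) holds, and $Y$ is not an $\varepsilon$-test set. □

In particular, a $0$-test set exists only if all $h_i$ are piecewise affine on $B$. So the margin in Theorem 4.1 cannot be dropped. The next theorem shows that the size of $Y$ cannot be reduced either.

**Theorem 4.4** *For all $n\ge1$, $m\ge0$ and $\varepsilon\in(0,1]$ there are convex 1-Lipschitz functions $h_0,\dots,h_m$ on $\mathbb R^n$ for which every $\varepsilon$-test set has at least $(c\,\Psi(n,m,\varepsilon))^{n/2}$ elements.*

**Proof.** By Lemma 4.3 and division by 4, it suffices to find 4-Lipschitz convex functions for which every $4\varepsilon$-net on $B$ has the stated size.

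*Step 1: compatible pairs.* Call two points $z+d,z-d\in B$ *compatible* if

$$h_i(z+d)+h_i(z-d)-2h_i(z)\le8\varepsilon,\qquad i=0,\dots,m.$$

For $y\in\mathcal Y$ the left side equals $e_{h_i}(z+d,y_i)+e_{h_i}(z-d,y_i)-2e_{h_i}(z,y_i)$. Hence a $4\varepsilon$-net with $N$ elements partitions $B$ into at most $N$ Borel sets, within each of which all pairs are compatible. Let $p$ be the probability that two independent uniform points of $B$ are compatible. By the Cauchy-Schwarz inequality,

$$N\ge1/p.\tag{10}$$

Note that the half-difference $d$ of two such points has density at most $2^n/\omega_n$.

We take $h_0(x)=\max_{|y|\le4}\{y^Tx-|y|^2/8\}$, which equals $2|x|^2$ on $B$. Compatible pairs then satisfy $|d|\le\sqrt{2\varepsilon}$, so $N\ge(8\varepsilon)^{-n/2}$.

Let $\lambda$ be as in (6). If $\lambda\le2n\varepsilon$, then $\Psi\le3/\varepsilon$, and $h_1=\dots=h_m=0$ will do. From now on let $\lambda>2n\varepsilon$, and put

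$$\delta=\varepsilon\sqrt{n/\lambda},\qquad\kappa=\sqrt{\min\{1,\lambda\}/n},\qquad t=\sqrt{\max\{1,\lambda\}}.$$

Then $\Psi\le2/\delta^2$ and $\kappa t=\sqrt{\lambda/n}=\varepsilon/\delta\le1$. By (10) it remains to choose $h_1,\dots,h_m$ with $p\le(C\delta)^n$.

*Step 2: a random convex function.* Let $\mathsf G_z$ be the normal law with mean $z$ and covariance $\kappa^2I$, conditioned on $4B$. Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit-rate Poisson process on $(0,\infty)$, with independent marks $a_1,a_2,\dots$ of law $\mathsf G_0$. Almost surely

$$h(x)=\max_{j\ge1}\{a_j^Tx-\kappa^2\ln\Gamma_j\}\tag{11}$$

is finite, convex and 4-Lipschitz.

Fix $z\in B$. The $j$-th affine function in (11) takes the value $-\kappa^2\ln S_j$ at $z$, where $S_j=\Gamma_j\exp(-a_j^Tz/\kappa^2)$. By the marking and mapping theorems for Poisson processes [14], the pairs $(a_j,S_j)$ form a Poisson process with intensity

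$$\exp(a^Tz/\kappa^2)\,\mathsf G_0(da)\,ds=\text{const}\cdot\mathsf G_z(da)\,ds.$$

Let $S'<S''$ be the two smallest values of $S_j$, and let $a',a''$ be the corresponding slopes. Because the intensity is a product, $a'$, $a''$ and $S'/S''$ are independent, both slopes have law $\mathsf G_z$, and $S'/S''$ is uniform on $(0,1)$. The gap $\zeta=\kappa^2\ln(S''/S')$ between the two largest affine functions at $z$ is therefore exponential with mean $\kappa^2$. Using the first of these functions at $z+d$ and the second at $z-d$, we obtain

$$h(z+d)+h(z-d)-2h(z)\ge(a'-a'')^Td-\zeta.\tag{12}$$

*Step 3: the probability of separating a given pair.* Fix $d$ with $|d|\le\sqrt{2\varepsilon}$ and $\varrho:=|d|/\delta\ge32$.

Write an unconditioned normal vector with mean $z$ and covariance $\kappa^2I$ as $z+\kappa(\xi\,d/|d|+\xi^\perp)$, where $\xi$ is standard normal and $\xi^\perp$ is orthogonal to $d$ and independent of $\xi$. With probability at least $1/2$ we have $|\xi^\perp|\le\sqrt{2n}$. If also $|\xi|\le t/2+1$, the vector has norm at most $1+\frac12+1+\sqrt2<4$. Conditioning on $4B$ can only increase the probability of an event contained in $4B$.

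We use the event $\xi\in[t/2,t/2+1]$ for $a'$ and the event $\xi\in[-1,0]$ for $a''$. Since $(t/2+1)^2/2\le t^2/4+1$, $t^2\le1+\lambda$ and $\kappa t|d|=\varepsilon\varrho$, we get

$$\mathbb P\big((a'-a'')^Td\ge\varepsilon\varrho/2\big)\ge c_1e^{-\lambda/4}.\tag{13}$$

Next, $\varepsilon\varrho\le\sqrt{2\varepsilon}\sqrt{\lambda/n}\le\lambda/n=\kappa^2t^2$. So $u=\varepsilon\varrho/(4\kappa^2)$ satisfies $1+u\le2t^2$, and

$$\mathbb P(\zeta<\varepsilon\varrho/4)=1-e^{-u}\ge\frac u{1+u}\ge\frac{n\varepsilon\varrho}{8\lambda}.\tag{14}$$

The events in (13) and (14) are independent. When both occur, the left side of (12) exceeds $\varepsilon\varrho/4\ge8\varepsilon$. Since $m\varepsilon\ge e^\lambda-1\ge\lambda e^{\lambda/2}$, this happens with probability at least $c_2n\varrho/m$, where $c_2=c_1/8$.

*Step 4: conclusion.* Let $h_1,\dots,h_m$ be independent copies of $h$. A fixed pair with $|d|\ge32\delta$ is compatible with probability at most $\exp(-c_2n|d|/\delta)$. Indeed, this follows from Step 3 if $|d|\le\sqrt{2\varepsilon}$, and otherwise $h_0$ excludes the pair. By Fubini's theorem,

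$$\mathbb E\,p\le\frac{2^n}{\omega_n}\Big(\omega_n(32\delta)^n+\int_{\mathbb R^n}e^{-c_2n|w|/\delta}\,dw\Big)=(2\delta)^n\Big(32^n+\frac{n!}{(c_2n)^n}\Big)\le(C\delta)^n.$$

Some realization therefore has $p\le(C\delta)^n$. □

**Remark 4.5** The lower bound persists if test sets are required to work only for systems satisfying (CQ). Only finitely many of the affine functions in (11) are active on $B$. After deleting the others, every $h_i^*$ is bounded on its domain, which is itself bounded.

In the proof of Lemma 4.3, now let $X\subseteq B$ be a segment from $\bar x$ to another point $x'$. Let $\ell$ be affine with $\ell(\bar x)=0$ and $\ell(x')=1$, and put

$$g_0=h_0(\bar x)-\gamma+M'\ell,\qquad g_i=h_i(\bar x)-M\ell,\quad i\ge1.$$

For large $M$, the midpoint of $X$ verifies (CQ). If $M'$ is then taken large enough, each of the finitely many infima (1) used in that proof is attained at $\bar x$. So (ii$_\varepsilon$) still holds and (i) still fails.

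Finally we return to unbounded sets and extended real-valued $h_i$. Choose an integer $k_0\ge1$ such that $k_0B$ meets $X$ and every $\operatorname{dom}(h_i^*)$. For integers $k\ge k_0$ put

$$h_{i,k}=(h_i^*+\delta_{kB})^*.$$

These functions are real-valued and $k$-Lipschitz, they increase to $h_i^{**}$, and $h_{i,k}^*=h_i^*+\delta_{kB}$. For $\varepsilon\in(0,1]$, Theorem 3.4 provides an $\varepsilon$-net $Y_{k,\varepsilon}\subseteq\mathcal Y$ for them on $kB$, with at most $(C\Psi(n,m,\varepsilon/k^2))^{n/2}$ elements. On this net, $\Phi$ is the same for the truncated and the original functions.

That a tolerance can take the place of a constraint qualification is familiar from asymptotic Farkas lemmas (see, e.g., [13]). In the following version each stage involves only a finite set of linearizations of the size just given.

**Theorem 4.6** *Assume (H), and consider the assertion*

*(iii) for every $k\ge k_0$ and $\eta>0$ there is $\varepsilon\in(0,1]$ such that for each $y\in Y_{k,\varepsilon}$ some $q\in Q$ satisfies $\Phi_{X\cap kB}(y,q)\ge\varepsilon\|q\|_1-\eta$.*

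*Then (ii) $\Rightarrow$ (iii) $\Rightarrow$ (i). Moreover, (i) and (iii) are equivalent in each of the following cases:*

*(a) $F\ne\emptyset$ and (CQ) holds;*

*(b) $X$ is closed and $g_0,\dots,g_m$ are lower semicontinuous.*

**Proof.** "(iii) $\Rightarrow$ (i)" Let $x\in F$ with $g_0(x)<+\infty$. By subdifferentiability, for all large $k$ we have $x\in kB$ and $h_{i,k}(x)=h_i(x)$ for $i\ge1$. Theorem 3.5, applied to the truncated system with $\alpha=-\eta$, gives $g_0(x)-h_{0,k}(x)\ge-\eta$. Letting $\eta\to0$ and $k\to\infty$ yields $g_0(x)\ge h_0^{**}(x)=h_0(x)$.

For the other implications, suppose that (iii) fails for some $k$ and $\eta$. By Theorem 3.5 with $\varepsilon=1/j$, there are points $x_j\in K\cap kB$ such that

$$g_0(x_j)-h_{0,k}(x_j)<\frac1j-\eta,\qquad g_i(x_j)-h_{i,k}(x_j)\le\frac2j,\quad i\ge1.$$

Passing to a subsequence, let $x_j\to\bar x$. By continuity of the $h_{i,k}$,

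$$\limsup_jg_0(x_j)\le h_{0,k}(\bar x)-\eta,\qquad\limsup_jg_i(x_j)\le h_{i,k}(\bar x),\quad i\ge1.\tag{15}$$

Choose $y_i\in\partial h_{i,k}(\bar x)$. Then $y\in\mathcal Y$ and $y_i^Tx_j-h_i^*(y_i)\to h_{i,k}(\bar x)$. By (1) and (15), $\Phi_X(y,q)\le-\eta$ for all $q\in Q$, so (ii) fails. This proves (ii) $\Rightarrow$ (iii). Together with Theorem 2.1 it settles case (a).

In case (b), we have $\bar x\in X$. From (15), lower semicontinuity and $h_{i,k}\le h_i$ we get $\bar x\in F$ and $f_0(\bar x)\le-\eta$. So (i) fails. □

## 5 Special cases

Here we take $L=R=1$ and $\varepsilon\in(0,1]$.

### 5.1 The case $h_0=0$

For $m\ge1$, a convex objective does not reduce the worst-case number of linearizations. Use the $m$ functions provided by Theorem 4.4 for $m-1$ constraints as $h_1,\dots,h_m$. The definition of a net is symmetric in the indices, so by Lemma 4.3 every $\varepsilon$-test set has at least $(c\Psi(n,m-1,\varepsilon))^{n/2}$ elements. This is of the same order as before, since

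$$\Psi(n,m,\varepsilon)\le\Psi(n,m-1,\varepsilon)+\frac1\varepsilon\le2\Psi(n,m-1,\varepsilon).$$

### 5.2 The case of few nonconvex constraints

If $h_i$ is affine, it has exactly one linearization, whose error is zero. Hence $m$ may be replaced in (5) by the number $m'$ of non-affine functions among $h_1,\dots,h_m$. If $\ln(1+m'\varepsilon)\le n\varepsilon$, then $\Psi(n,m',\varepsilon)\le2/\varepsilon$, and we obtain the following.

**Theorem 5.1** *If $m'\le(e^{n\varepsilon}-1)/\varepsilon$, in particular if $m'\le n$, then Theorem 4.1 holds with $\#Y\le(C/\varepsilon)^{n/2}$.*

For $m'=0$ this is the classical rate of [4] and [9].

### 5.3 The case of nonconvexity of low rank

Let $h_i(x)=\widehat h_i(Ax)$, where $A$ is an $r\times n$ matrix of operator norm at most 1 and the $\widehat h_i$ are convex and 1-Lipschitz on $\mathbb R^r$.

**Theorem 5.2** *In this case Theorem 4.1 holds with $\#Y\le(C\Psi(r,m,\varepsilon))^{r/2}$, whatever the value of $n$.*

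**Proof.** We have $h_i^*(A^Tw)\le\widehat h_i^*(w)$, hence $e_{h_i}(x,A^Tw)\le e_{\widehat h_i}(Ax,w)$. So $A^T$, applied componentwise, maps an $\varepsilon$-net for the $\widehat h_i$ on the unit ball of $\mathbb R^r$ to an $\varepsilon$-net for the $h_i$ on $B$. Now apply Theorems 3.4 and 3.5. □

## 6 Conclusions

For bounded sets and Lipschitz subtracted functions, the infinite family of inequalities in the theorem of Boţ, Hodrea and Wanka can be replaced by a finite one, and the constraint qualification can be dropped. The price is a margin $\varepsilon$, which cannot be avoided. After normalization, the smallest possible worst-case size $N$ of such a family satisfies $c\Psi\le N^{2/n}\le C\Psi$ for all $n$, $m$ and $\varepsilon\in(0,1]$.

The lower bound concerns families that serve for all convex parts. An individual system may have a shorter proof, and we make no claim about the cost of computing the family.
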